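\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\W}{\mathcal{W}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{\textbf{The information bound for the method of copula moments in smooth bivariate models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Brahimi and Necir estimate $r$ copula parameters from the first $r$ empirical copula moments. We determine, in dimension two, what can be achieved by an arbitrary function of all these moments, that is, of the empirical Kendall distribution. Suppose that the model is differentiable in quadratic mean at a copula with a smooth positive density satisfying two boundary conditions. Then the law of this statistic is locally asymptotically normal, and its information is the limit of that of the optimally weighted moment estimators. In the two-parameter model of Brahimi and Necir, with $\beta>1$, the resulting variance bound strictly exceeds the semiparametric one in every direction. We also show that every such copula, independence included, has fixed alternatives which change the law of the whole moment sequence by arbitrarily little in total variation, for all sample sizes at once. Hence no test based on these moments alone is consistent against all alternatives.\medskip

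\noindent\textbf{MSC classification:} Primary 62G20; Secondary 62B15, 62H05.

\noindent\textbf{Keywords:} Archimedean copulas; Copula moments; Coupling; Information bound; Kendall's process; Local asymptotic normality; Tests of independence.
\end{abstract}

\section{\textbf{Introduction}}

\noindent Let $(X_1,X_2)$ have continuous marginal distribution functions (df's) $F_1,F_2$. Its copula $C$ is the df of $(U,V):=(F_1(X_1),F_2(X_2))$. When $C$ lies in a family $\{C_\theta:\theta\in\mathcal O\}$, with $\mathcal O\subset\mathbb R^r$ open, and the margins are unspecified, $\theta$ is usually estimated by pseudo maximum likelihood (Genest \textit{et al.}, 1995) or by inverting a measure of association. Brahimi and Necir (2011) extended the second approach to any $r$ through the \textit{copula moments} (CM's)
\[
M_k:=\E[T^k],\qquad T:=C(U,V),\qquad k=1,2,\dots
\]
For a sample of size $n$, the empirical CM's are
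\[
\widehat M_k=\frac1n\sum_{i=1}^n\Big(\frac{W_i}{n}\Big)^k,\qquad W_i:=\#\{j:X_{1j}\le X_{1i},\ X_{2j}\le X_{2i}\}.
\]
Their estimator matches the first $r$ of them, and they close their paper by suggesting the method for tests of independence. One may ask how far it can be improved by taking more moments, or by using them in some other way. Knowing all the $\widehat M_k$ is the same as knowing the unordered list
\[
\W:=\{W_1,\dots,W_n\}\quad\text{(with multiplicities)},
\]
or the estimator of the df $K$ of $T$ introduced by Genest and Rivest (1993). The question is therefore how much information $\W$ contains.\smallskip

\noindent Earlier work concerns $K$ itself and its estimation at the scale $n^{-1/2}$. An Archimedean copula is determined by $K$ (Genest and Rivest, 1993, Genest \textit{et al.}, 2011, and Dietrich, 2026, in dimensions two, three and higher, respectively). Barbe \textit{et al.} (1996) proved the weak convergence of Kendall's process, on which tests of independence and of fit have been built (Genest \textit{et al.}, 2002, 2006). These particular tests are known to be inconsistent in general, because distinct copulas may share $K$ (Genest \textit{et al.}, 2009). The best weighting of finitely many moments is given by Hansen (1982).\smallskip

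\noindent None of these results limits what a general function of $\W$ can do, since $\W$ has a fine structure which the weak limit ignores. For instance, the singular copulas defined by $V=U+1/2\ (\mathrm{mod}\ 1)$ and by $V=1-|2U-1|$ have the same CM's, as $T$ is uniform on $(0,1/2)$ for both. Under the first, no value occurs three times in $\W$. Under the second, three points of the decreasing branch that are consecutive in the order of $V$ have the same count. So $\W$ separates the two copulas with probability tending to one. Note also that the $W_i$, listed in the order of the $X_{1i}$, determine all the ranks (they form the Lehmer code of the rank permutation).\smallskip

\noindent We prove that, for smooth bivariate copulas satisfying the boundary conditions of Section \ref{s2}, the fine structure adds no Fisher information. This gives an exact lower bound for all estimators based on CM's. It rests on the construction of fixed alternatives that are almost invisible to $\W$ at every sample size. To our knowledge, no information bound for $\W$ was available. The nearest results concern the full vector of ranks in Gaussian copula models (Hoff \textit{et al.}, 2014, Segers \textit{et al.}, 2014) and the general theory of information loss (Le Cam and Yang, 1988). One step of our proof is the second moment computation for broken samples due to Bai and Hsing (2005); see also Jiao \textit{et al.} (2025).\smallskip

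\noindent Section \ref{s2} states the two main theorems. Section \ref{s3} verifies their assumptions for a class of Archimedean copulas and treats the model of Brahimi and Necir. Section \ref{s4} deals with tests of independence, and Section \ref{s5} contains comments. All proofs are in the Appendix.

\section{\label{s2}\textbf{Information in the copula moments}}

\noindent Subscripts $u,v,t$ denote partial derivatives, and $\Gamma$ denotes a finite constant which may change from line to line. The norm $\|\cdot\|$ and the inner product are those of $L^2(dC)$, whose centered elements form $L^2_0$. Let $c$ be the density of $C$ and set
\[
h:=c/C_v,\qquad \mathcal S:=\{s\in L^2_0:\E[s\mid U]=\E[s\mid V]=0\}.
\]
For $s\in\mathcal S$ put
\begin{equation}\label{T}
S(u,v):=\int_0^u\!\!\int_0^v s\,c,\qquad \mathcal Ts:=s-\frac{(hS)_v}{c}=s-\frac{S_v}{C_v}-\frac{h_vS}{c}.
\end{equation}
If $s$ is the score of $(U,V)$ along a smooth path of copulas, then $\mathcal Ts$ is the score of $(U,T)$. We use the following assumptions.

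\begin{itemize}
\item $[H.1]$ $C$ is absolutely continuous. On $(0,1)^2$ it is three times continuously differentiable and $c>0$.
\item $[H.2]$ $\int_0^1(c_v^2/c)(u,v)\,du\le\Gamma\{v(1-v)\}^{-2}$ for all $v\in(0,1)$, and the same holds with the two variables exchanged.
\item $[H.3]$ $\Gamma^{-1}\|s\|\le\|\mathcal Ts\|\le\Gamma\|s\|$ for all $s\in\mathcal S$.
\end{itemize}

\noindent They allow unbounded densities and tail dependence, as Section \ref{s3} shows. Let $\mathcal L_n(C)$ be the law of $\W$ under $C$, and $d_{TV}$ the total variation distance.

\begin{theorem}\label{TH1}
Assume $[H.1]$ and $[H.2]$. There is a family $\{C_\eps:|\eps|<\eps_0\}$ of distinct copulas with $C_0=C$, with positive continuously differentiable densities on $(0,1)^2$, and differentiable in quadratic mean at $0$ with a nonzero score, such that
\begin{equation}\label{inv}
\lim_{\eps\to0}\ \sup_{n\ge1}\ d_{TV}\big(\mathcal L_n(C_\eps),\mathcal L_n(C)\big)=0 .
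\end{equation}
\end{theorem}

\noindent Thus, for any $\gamma>0$, there is one copula $C'\neq C$ against which every test of $C$ based on $\W$ has power at most its size plus $\gamma$, whatever $n$ is.\medskip

\noindent We turn to estimation. Each $\widehat M_k$ is a $V$-statistic with a bounded kernel. Writing $\mathbb G_ns:=n^{-1/2}\sum_is(U_i,V_i)$, we therefore have
\begin{equation}\label{lin}
\sqrt n(\widehat M_k-M_k)=\mathbb G_n\kappa_k+o_P(1),\qquad
\kappa_k(u,v):=C(u,v)^k+k\int_u^1\!\!\int_v^1C^{k-1}dC-(k+1)M_k .
\end{equation}
For the same reason, $M_k$ has derivative $\langle\kappa_k,s\rangle$ along any path of distributions that is differentiable in quadratic mean with score $s$. Let $\mathcal K$ be the closed linear span of the $\kappa_k$ and $\Pi$ the orthogonal projection on $\mathcal K$. For a model with score vector $\dot\ell$ at $\theta_0$, set
\[
A_q:=[\langle\kappa_k,\dot\ell_j\rangle]_{q\times r},\qquad \Sigma_q:=[\langle\kappa_k,\kappa_l\rangle]_{q\times q},\qquad J_q:=A_q^\top\Sigma_q^{-1}A_q .
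\]
The matrix $\Sigma_q$ is nonsingular, because $\kappa_k$ is continuous and $\kappa_k(u,1)-u^k$ is constant. As $q\to\infty$, $J_q$ increases to
\[
J:=\E\big[(\Pi\dot\ell)(\Pi\dot\ell)^\top\big].
\]

\begin{theorem}\label{TH2}
Assume that $\{C_\theta\}$ is differentiable in quadratic mean at $\theta_0$ and that $C=C_{\theta_0}$ satisfies $[H.1]$--$[H.3]$. Put $P_{n,\xi}:=\mathcal L_n(C_{\theta_0+\xi/\sqrt n})$. There are functions $\Delta_n$ of $\W$ such that, under $\theta_0$ and for every $\xi\in\mathbb R^r$,
\begin{equation}\label{lan}
\log\frac{dP_{n,\xi}}{dP_{n,0}}=\xi^\top\Delta_n-\frac12\xi^\top J\xi+o_P(1),\qquad \Delta_n\overset{\mathcal D}{\to}N(0,J).
\end{equation}
If $J\xi=0$, then $d_{TV}(P_{n,\xi},P_{n,0})\to0$. If $J$ is nonsingular, every estimator $\widetilde\theta_n$ that is a function of $(\widehat M_k)_{k\ge1}$ satisfies
\begin{equation}\label{lam}
\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{|\xi|\le b}\E_{n,\xi}\,w\big(\sqrt n(\widetilde\theta_n-\theta_0)-\xi\big)\ \ge\ \int w\,dN(0,J^{-1})
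\end{equation}
for every loss $w\geq0$ with closed, convex and symmetric sublevel sets. If the estimator is regular, its limit law is a convolution of $N(0,J^{-1})$ with another law.
\end{theorem}

\begin{remark}\label{R1}
The bound is sharp whenever the method of moments applies. Suppose that the $M_k(\theta)$ are continuously differentiable near $\theta_0$, that $J$ is nonsingular, and that some function $\widetilde\theta_n$ of the CM's is $\sqrt n$-consistent. For large fixed $q$, expansion (\ref{lin}) shows that the one-step estimator
\[
\widetilde\theta_n+\big(J_q^{-1}A_q^\top\Sigma_q^{-1}\big)(\widetilde\theta_n)\,\big(\widehat M_k-M_k(\widetilde\theta_n)\big)_{k\le q}
\]
is regular with limit law $N(0,J_q^{-1})$, and $J_q^{-1}\to J^{-1}$. For $q=r$ and $A_r$ nonsingular, it is equivalent to the estimator of Brahimi and Necir. (The covariance printed in their paper is derived from equations in which $C_\theta$ replaces the empirical copula. We do not use it.)
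\end{remark}

\section{\label{s3}\textbf{Application: Archimedean copula models}}

\noindent Let $C(u,v)=\psi(\varphi(u)+\varphi(v))$, where $\varphi$ is a strict generator and $\psi=\varphi^{-1}$. Then $K(t)=t-\varphi(t)/\varphi'(t)$. The assumptions can now be checked on the generator.

\begin{itemize}
\item $[H.1']$ On $(0,\infty)$, $\psi$ is three times continuously differentiable, $\psi''>0$ and $\psi'''\le0$.
\item $[H.2']$ With $\chi:=-\psi''/\psi'$, the function $z\chi'(z)/\chi(z)$ is bounded on $(0,\infty)$.
\item $[H.3']$ $K(t)-t\ge t(1-t)/\Gamma$ for $0<t<1$.
\end{itemize}

\begin{theorem}\label{TH3}
Assumptions $[H.1']$--$[H.3']$ imply $[H.1]$--$[H.3]$. The latter also hold for every copula, Archimedean or not, whose density is positive and twice continuously differentiable on $[0,1]^2$.
\end{theorem}

\noindent The second statement covers the independence, Frank and Plackett copulas. The first covers the Gumbel copulas, for which $\psi(z)=\exp(-z^b)$ with $0<b\le1$, $\chi(z)=(1-b+bz^b)/z$ and $K(t)-t=-bt\log t$.

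\subsection{\textbf{Illustrative example}}

\noindent Brahimi and Necir work with the generator $\varphi(t)=(t^{-\alpha}-1)^\beta$, $\alpha>0$, $\beta\ge1$, which gives the Clayton copula when $\beta=1$. With $b:=1/\beta$, the inverse $\psi(z)=(1+z^b)^{-1/\alpha}$ is completely monotone, and
\begin{equation}\label{bb1}
\chi(z)=\frac{1-b+(1+b/\alpha)z^b}{z(1+z^b)},\qquad K(t)-t=\frac{t(1-t^\alpha)}{\alpha\beta}.
\end{equation}
So $[H.1']$--$[H.3']$ hold for all parameter values. We compare $J$ with the information in the full sample when the margins are unknown. Let $\mathcal N$ be the closure of the set of marginal scores
\begin{equation}\label{nu}
\nu=\frac{(\zeta_1(u)c)_u+(\zeta_2(v)c)_v}{c},\qquad \zeta_1,\zeta_2\in C_c^\infty(0,1).
\end{equation}
The semiparametric information $I^*$ is the covariance matrix of the projection of $\dot\ell$ on $\mathcal N^\perp$ (Bickel \textit{et al.}, 1993, Section 4.7).

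\begin{theorem}\label{TH4}
Theorem \ref{TH2} applies to this model at every $\alpha>0$, $\beta>1$, and both $J$ and $I^*-J$ are positive definite there.
\end{theorem}

\noindent Hence, at these points, no regular estimator based on CM's is semiparametrically efficient for $\alpha$, for $\beta$, or for any smooth function of them with nonzero gradient.

\section{\label{s4}\textbf{Tests of independence}}

\noindent By Theorem \ref{TH1}, no test of independence of level less than one based on CM's is consistent against all alternatives. For local alternatives the best power is explicit. Let $\mathrm L_i$ be the Laguerre polynomials, orthonormal for the weight $e^{-x}$ and normalized by $\mathrm L_i(0)=1$. Let $\Phi$ be the standard normal df.

\begin{theorem}\label{TH5}
Let a one-parameter family with $C_0(u,v)=uv$ be differentiable in quadratic mean at $0$, with score $\sum_{i,j\ge1}s_{ij}\mathrm L_i(-\log u)\mathrm L_j(-\log v)$. Then
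\[
J=\sum_{l\ge2}\frac1{l-1}\Big(\sum_{i+j=l}s_{ij}\Big)^2 .
\]
Among tests of asymptotic level $\gamma\in(0,1)$ based on $\W$, the largest limiting power against $\theta=\xi/\sqrt n$ is $\Phi(\Phi^{-1}(\gamma)+|\xi|\sqrt J)$.
\end{theorem}

\noindent The full sample has information $\sum s_{ij}^2$. So CM's lose nothing exactly when $s_{ij}$ depends on $i+j$ only. For a nonzero score $f(u)f(v)$, this forces the coefficients of $f$ to be geometric, so that $f$ is an affine function of a power of $u$ or of $\log u$. This holds for the Frank family. It fails for the Gaussian family, where $f=\Phi^{-1}$.

\section{\label{s5}Comments and conclusions}

\noindent Under $[H.1]$--$[H.3]$, adding moments and weighting them optimally exhausts the possible first order improvements of the bivariate CM method. In the model of Section \ref{s3} with $\beta>1$, a gap to the semiparametric bound remains. Closing it requires information that $\W$ has discarded, such as the pairing of the counts with the marginal ranks. Our proofs are confined to dimension two, where the counts of the observations to the left of a given abscissa can be treated as ranks. The Gaussian copula with nonzero correlation satisfies $[H.1]$ and $[H.2]$, but we have not verified $[H.3]$ for it.

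\appendix
\section{Appendix}

\noindent We use Hardy's inequality: the operator $Hf(x):=x^{-1}\int_0^xf$ and its adjoint have norm at most $2$ on $L^2(0,a)$. Integrating over $a$ shows that the bound for $H$ also holds with any nonincreasing weight.

\subsection{Proof of Theorem \ref{TH1}}

\noindent By $[H.2]$, the map $v\mapsto\sqrt{c(\cdot,v)}$ is locally Lipschitz from $(0,1)$ to $L^2(0,1)$. In particular $C_v(\cdot,v)$ is, for every $v$, a df with density $c(\cdot,v)$. The map $(u,v)\mapsto(u,C(u,v))$ is a diffeomorphism of $(0,1)^2$ onto $\Omega:=\{0<t<u<1\}$, and we use it to identify functions on these two sets. The pair $(U,T)$ has the $C^1$ density $m$ given by $m(u,C(u,v))=h(u,v)$. The function $\mu(u,t):=\int_0^tm(u,t')dt'$ satisfies $\mu(u,C)=C_u$, so it is $C^2$.

\step{Step 1: the alternatives.} Let $\mathcal G$ be the linear space of finite sums $g(u,t)=\sum_ia_i(u)b_i(t)$ of the following kind. For each $i$ there is a compact rectangle $I_i\times I_i'\subset\Omega$, and $a_i,b_i$ are smooth functions with integral zero, supported in the interiors of $I_i,I_i'$. Fix $g\neq0$ in $\mathcal G$. Choose $\delta>0$ such that the rectangles lie in the image of $(2\delta,1-2\delta)^2$, and put $B:=[\delta,1-\delta]$.

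For small $|\eps|$ we have $m_\eps:=m+\eps g>0$. Set $C_\eps=C$ for $u\ge1-\delta$, and continue it to smaller $u$ by the differential equation
\begin{equation}\label{ode}
\partial_uC_\eps(u,v)=\int_0^{C_\eps(u,v)}m_\eps(u,t)\,dt .
\end{equation}
The right side equals $\mu(u,C_\eps)$ outside the rectangles. By uniqueness of solutions, $C_\eps(\cdot,v)=C(\cdot,v)$ for $v\notin(2\delta,1-2\delta)$, the other solutions stay between these, and
\begin{equation}\label{left}
C_\eps(u,v)=C(u,\gamma_\eps(v))\quad\text{for }u\le2\delta .
\end{equation}
Here $\gamma_\eps$ is an increasing diffeomorphism, $C^2$ in $(\eps,v)$, and equal to the identity outside $(2\delta,1-2\delta)$. Differentiating (\ref{ode}) in $v$ gives
\begin{equation}\label{haz}
c_\eps:=\partial_u\partial_vC_\eps=m_\eps(u,C_\eps)\,\partial_vC_\eps .
\end{equation}
Hence $\partial_vC_\eps$ and $c_\eps$ are positive, $C_\eps$ is a copula, and under it $(U,C_\eps(U,V))$ has density $m_\eps$. In particular the $C_\eps$ are distinct.

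The density $c_\eps$ is $C^1$ in $(\eps,u,v)$, and it equals $c$ outside $(0,1-\delta]\times B$. For $u<\delta$ it equals $c(u,\gamma_\eps(v))\gamma_\eps'(v)$. The square root of this function is differentiable in $L^2$ with respect to $\eps$, since $\partial_v\sqrt c\in L^2((0,1)\times B)$. So the path is differentiable in quadratic mean, with a score $s_g\in\mathcal S$. Differentiating (\ref{ode}) in $\eps$ gives $S_u-hS=\int_0^Cg(u,t)dt$, and a further differentiation in $v$ gives
\begin{equation}\label{Tg}
\mathcal Ts_g=g/m .
\end{equation}
In particular $s_g\ne0$.

We prove (\ref{inv}) for every such $g$. For fixed $n$ the distance tends to zero with $\eps$. It is therefore enough to prove that it tends to zero when $n\to\infty$ and $\eps=\eps_n\to0$. Below, $e$ stands for $0$ or $\eps$.

\step{Step 2: a process driven by ranks.} Let time $u$ run downwards from $1$ to $0$. Say that observation $j$ is alive at time $u$ if $U_j\le u$, and that it dies at $U_j$. Let $F_e$ be the empirical df of the points $(U_j,V_j)$, and $Z_e:=\sqrt n(F_e-C_e)$. The rank of a live observation is $nF_e(u,V_j)$, and $W_j$ is its rank at death. By (\ref{haz}), under $C_e$ and given the $V_j$, the observations die independently with rates $m_e(u,C_e(u,V_j))$.

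Call $j$ \textit{active} if $U_j\le1-\delta$ and $\delta<V_j\le1-\delta$. Let $\mathcal E$ consist of all the $V_j$, the set of active observations, and the death times of the others. Its law does not depend on $e$. At time $u\in B$, the live active observations occupy the \textit{active ranks}, namely the $k$ with $F_e(u,\delta)<k/n\le F_e(u,1-\delta)$. Let $v_{e,k}(u)$ be the value of $V$ at rank $k$.

Let $P_e$ be the law, under $C_e$, of $\mathcal E$ together with the history down to time $\delta$. It involves $m$ only on the image of $B^2$ as far as the active observations are concerned. For the rest of this proof, extend $m$ from that compact set to a positive $C^1$ function on $B\times[0,1]$, and keep the notation $m_e=m+eg$. Let $\Xi_e$ be a Poisson process on $B\times\{1,\dots,n\}$, independent of $\mathcal E$, with intensity
\[
\lambda_{e,k}(u):=n\int_{(k-1)/n}^{k/n}m_e(u,t)\,dt .
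\]
Define a second law $Q_e$ as follows. During $B$, the active observation of rank $k$ dies at time $u$ exactly when $(u,k)\in\Xi_e$. Points of $\Xi_e$ whose rank is not active have no effect. Put
\[
\omega_{e,k}(u):=\frac{m_e\big(u,\ k/n-Z_e(u,v_{e,k}(u))/\sqrt n\big)}{\lambda_{e,k}(u)}-1
\]
for active ranks, and $\omega_{e,k}(u):=0$ otherwise. The numerator is the true death rate. The likelihood formula for counting processes (Andersen \textit{et al.}, 1993, Section II.7) shows that $\rho_e:=dP_e/dQ_e$ is given by
\begin{equation}\label{rho}
\log\rho_e=\int\log(1+\omega_e)\,d(\Xi_e-\lambda_e)+\int_B\sum_k\{\log(1+\omega_{e,k})-\omega_{e,k}\}\lambda_{e,k}\,du .
\end{equation}

\step{Step 3: $P_e$ and $Q_e$ are mutually contiguous.} The ratios $1+\omega_{e,k}$ are bounded away from $0$ and $\infty$, and $n\omega_{e,k}^2\le\Gamma\{1+Z_e(u,v_{e,k})^2\}$. So each of the two Kullback--Leibler divergences between $P_e$ and $Q_e$ is at most
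\begin{equation}\label{kl}
\Gamma+\frac\Gamma n\,\E\int_B\sum_{j\text{ active}}Z_e(u,V_j)^2du ,
\end{equation}
with the expectation taken under its first argument.

Under $P_e$, $Z_e$ is an ordinary empirical process. Quadrants form a VC class, so $\E\sup Z_e^2\le\Gamma$ and $Z_e$ is asymptotically equicontinuous, uniformly over all copulas (van der Vaart and Wellner, 1996, Sections 2.8 and 2.14). Thus (\ref{kl}) is bounded under $P_e$.

Under $Q_e$, for $v\in B$, the active observations with $V_j\le v$ die at total rate $n\int_{F_e(u,\delta)}^{F_e(u,v)}m_e(u,t)dt$. Comparing with (\ref{ode}), we obtain on $B^2$
\begin{align}
Z_e(u,v)={}&Z_e(u,\delta)+Z_e(1-\delta,v)-Z_e(1-\delta,\delta)-\mathcal M_e(u,v)\nonumber\\
&-\int_u^{1-\delta}\{(\bar m_eZ_e)(u',v)-(\bar m_eZ_e)(u',\delta)\}\,du' .\label{Z}
\end{align}
Here $\bar m_e(u,v)$ is the mean of $m_e(u,\cdot)$ between $C_e(u,v)$ and $F_e(u,v)$. The term $\sqrt n\,\mathcal M_e(u,v)$ is the compensated number of points $(u',k)\in\Xi_e$ with $u'>u$ and $F_e(u',\delta)<k/n\le F_e(u',v)$. Given $\mathcal E$, $\mathcal M_e(\cdot,v)$ is a martingale with variance at most $\Gamma$.

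The functions $Z_e(\cdot,\delta)$ and $Z_e(1-\delta,\cdot)$ are determined by $\mathcal E$, in the same way for both $e$. The supremum $Z^*$ of their absolute values has a bounded second moment. Gronwall's lemma gives $\E[Z_e(u,v)^2\mid\mathcal E]\le\Gamma(1+Z^{*2})$ on $B^2$. This applies to $v=V_j$, which is part of $\mathcal E$. So (\ref{kl}) is bounded under $Q_e$ too.

Two consequences follow. The $\rho_e$ are uniformly integrable under $Q_e$. Also, by contiguity, $Z_e$ is bounded in probability and asymptotically equicontinuous on $B^2$ under $Q_e$.

\step{Step 4: the two likelihood ratios are close.} Put $b_{ik}:=n\int_{(k-1)/n}^{k/n}b_i$, so that $\sum_kb_{ik}=0$. For large $n$ we can write $\Xi_e$ as a superposition $\Xi\cup\bigcup_i\Xi_{e,i}$ of independent Poisson processes, where $\Xi_{e,i}$ has intensity
\[
\sqrt{|\eps|}+e\,a_i(u)b_{ik}\quad\text{on }I_i\times\{k:k/n\in I_i'\},
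\]
and the intensity of $\Xi$ does not depend on $e$. Call a joint construction of the two systems \textit{admissible} if they share $\mathcal C:=(\mathcal E,\Xi)$ and if, for each $e$ separately, $\mathcal E,\Xi,\Xi_{e,1},\Xi_{e,2},\dots$ are independent. System $e$ then has law $Q_e$. We claim that in every admissible construction
\begin{equation}\label{close}
\E|\rho_0-\rho_\eps|\to0,\qquad \sup_{B^2}|Z_0-Z_\eps|\overset{P}{\to}0 .
\end{equation}
Note first that the second assertion implies
\begin{equation}\label{quant}
\sup\big|Z_0(u,v_{0,k}(u))-Z_\eps(u,v_{\eps,k}(u))\big|\overset{P}{\to}0,
\end{equation}
where the supremum is over $u\in B$ and the ranks active in both systems. Indeed $C(u,v_{e,k}(u))=k/n+o_P(1)$ uniformly, and $C_v$ is bounded below on $B^2$. So $v_{0,k}-v_{\eps,k}=o_P(1)$ uniformly, and equicontinuity applies.

Consider first the construction in which all the $\Xi_{e,i}$, for both $e$, are independent of each other and of $\mathcal C$. The two systems then have a common filtration in which all compensators are unchanged. By Step 3, $F_0-F_\eps$ and $\bar m_0-\bar m_\eps$ are $o_P(1)$ uniformly on $B^2$. The martingale $\mathcal M_0(\cdot,v)-\mathcal M_\eps(\cdot,v)$ has variance at most
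\[
\Gamma\big(\sqrt{|\eps|}+\E\sup\nolimits_{B^2}|F_0-F_\eps|\big)\to0 .
\]
Subtract the two equations (\ref{Z}), and apply Doob's inequality and Gronwall's lemma. This gives $\sup_u|Z_0(u,v)-Z_\eps(u,v)|=o_P(1)$ for each $v$. Equicontinuity makes this uniform in $v$.

Next, uniformly over $u\in B$ and the active ranks,
\[
\sqrt n\,\omega_{e,k}(u)=-(m_t/m)(u,k/n)\,Z_e(u,v_{e,k}(u))+o_P(1).
\]
The number of ranks that are active in only one system is $o_P(n)$, uniformly in $u$. Hence, by (\ref{quant}),
\[
D:=\int_B\sum_k(\omega_{0,k}-\omega_{\eps,k})^2du=o_P(1),\qquad D':=\int_B\sum_k(\omega_{0,k}^2+\omega_{\eps,k}^2)\,du=O_P(1).
\]
The difference of the two stochastic integrals in (\ref{rho}) has predictable variation at most $\Gamma(D+\sqrt{|\eps|}D')$, so it is $o_P(1)$ by Lenglart's inequality. The remaining terms differ by at most $\Gamma(\sqrt{DD'}+|\eps|D')$. Thus $\rho_0/\rho_\eps\to1$ in probability, and uniform integrability gives (\ref{close}) for this construction.

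Now take any admissible construction. Write $Y_e:=(\rho_e,Z_e)$ and use the metric $|\rho-\rho'|+\min(1,\sup|Z-Z'|)$. Given $\mathcal C$, draw copies $Y_0',Y_\eps'$ from the conditional laws of $Y_0,Y_\eps$, independently of each other and of everything else. Each of the pairs $(Y_0,Y_\eps')$, $(Y_0',Y_\eps')$ and $(Y_0',Y_\eps)$ has the law just studied. The triangle inequality proves (\ref{close}).

\step{Step 5: a construction that preserves the counts.} Fix $i$. The processes $\Xi_{0,i}$ and $\Xi_{\eps,i}$ have the same total intensity, so we give them the same number $N$ of points. Given $N$, the points $(u_l,k_l)$ are independent. They are uniform for $e=0$, and for $e=\eps$ they have density $1+\vartheta a_i(u)b_{ik}$ with respect to the uniform law, where $\vartheta^2=|\eps|$. Permute the $k_l$ uniformly at random, leaving the $u_l$ in place. As in Bai and Hsing (2005), the likelihood ratio becomes
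\[
\frac1{N!}\sum_\pi\prod_{l=1}^N\{1+\vartheta a_i(u_l)b_{ik_{\pi(l)}}\}=\sum_{j=0}^N\vartheta^j\binom Nj^{-1}\sigma_j\sigma_j' ,
\]
where $\sigma_j,\sigma_j'$ are the elementary symmetric polynomials of degree $j$ in the $a_i(u_l)$ and in the $b_{ik_l}$. Under the uniform law these $2N$ variables are independent, centered and bounded. So the terms of the last sum are orthogonal, and the $j$th has second moment at most $(\Gamma|\eps|)^j$.

The $\chi^2$ distance is therefore at most $\Gamma|\eps|$, whatever $N$ is. Hence we can couple $\Xi_{0,i}$ and $\Xi_{\eps,i}$ so that, with probability $1-O(\sqrt{|\eps|})$, they have the same set of times and the same unordered list of ranks. Do this independently for each $i$, and independently of $\mathcal C$. The construction is admissible.

With probability tending to one, all these couplings succeed and, in both systems, every $(u,k)$ with $(u,k/n)$ in one of the rectangles has an active rank. On this event every point of every $\Xi_{e,i}$ causes a death. Going through the times in order, we see that the two systems always have the same number of live active observations, hence the same active ranks. So the same points of $\Xi$ cause deaths. The active observations dying during $B$ thus have the same unordered list of counts in both systems. The count of a non-active observation depends only on $\mathcal E$ and on the number of active observations alive at its death. Therefore the unordered lists of all counts with $U_j\ge\delta$ coincide.

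\step{Step 6: the remaining deaths.} We complete each system by its true conditional law after time $\delta$. By (\ref{left}), the death time of the active observation of rank $k$ has density $c(\cdot,v)/C_v(\delta,v)$ on $(0,\delta)$, where $v\in B$ solves
\[
C(\delta,v)=t_{e,k}:=k/n-Z_e(\delta,v_{e,k}(\delta))/\sqrt n .
\]
By $[H.2]$, this law is Lipschitz in $t_{e,k}$ for the Hellinger distance. By (\ref{quant}), $\sum_k(t_{0,k}-t_{\eps,k})^2=o_P(1)$. So we can couple the two product laws in such a way that, with probability tending to one, observations of equal rank die at equal times. All the remaining counts then agree.

The completed system $e$, weighted by $\rho_e$, is a sample from $C_e$. Consequently
\[
d_{TV}\big(\mathcal L_n(C_\eps),\mathcal L_n(C)\big)\le\E|\rho_0-\rho_\eps|+\E\big[\rho_0\,\mathbf 1\{\text{the two lists differ}\}\big].
\]
This tends to zero by (\ref{close}) and uniform integrability.\hfill$\square$

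\subsection{Proof of Theorem \ref{TH2}}

\step{Step 1: an integration by parts.} This step uses only $[H.1]$ and $[H.2]$. Let $s\in\mathcal S$ and suppose that $\eta:=\mathcal Ts\in L^2(dC)$. By Hardy's inequality given $V$, $S_v/C_v\in L^2(dC)$. By (\ref{T}), $(hS)_v$ and $h_vS$ are then integrable in $v$ over $(0,1)$ for almost every $u$. In particular $hS$ has limits at $v=0$ and $v=1$.

If one of these limits were nonzero, $h_v/h=h_vS/(hS)$ would be integrable near that endpoint, and $h$ would be bounded there. As $S\to0$, this is a contradiction. So both limits vanish. Integrating $\eta c=sc-(hS)_v$ in $v$, alone and against $C^k$, we get
\begin{equation}\label{parts}
\partial_u\Big(\frac S{C_v}\Big)=\frac1{C_v}\int_0^v\eta c\,dv',\qquad \E[\eta\mid U]=0,\qquad \E[\eta T^k]=\langle s,\kappa_k\rangle .
\end{equation}

\step{Step 2: the scores $s_g+\nu$ approximate every $s\in L_0^2$ orthogonal to $\mathcal K$.} Here $g\in\mathcal G$ and $\nu$ is as in (\ref{nu}). The function $\nu$ is the score of the law of $(U-\eps\zeta_1(U),V-\eps\zeta_2(V))$. Such transformations preserve the CM's, so $\mathcal N\perp\mathcal K$. We have $\E[\nu\mid U]=\zeta_1'(U)$ and $\E[\nu\mid V]=\zeta_2'(V)$. By $[H.2]$ and Hardy's inequality, $\|\nu\|\le\Gamma(\|\zeta_1'\|+\|\zeta_2'\|)$. Hence $\mathcal N$ consists of the functions (\ref{nu}) with $\zeta_1,\zeta_2$ in the Sobolev space $H^1_0(0,1)$, and $L^2_0=\mathcal N+\mathcal S$.

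We may thus assume that $s\in\mathcal S$ and $s\perp\mathcal K$. By $[H.3]$, $\eta=\mathcal Ts$ is square integrable. By (\ref{parts}), $\E[\eta\mid U]=\E[\eta\mid T]=0$.

Let $f\in L^2(\Omega,m)$ be orthogonal to $g/m$ for all $g\in\mathcal G$. Then $f(u,t)=f_1(u)-f_2(t)$ almost everywhere on each rectangle in $\Omega$. The rectangles $(a,1)\times(0,a)$ cover $\Omega$ and any three of them overlap, so one pair $f_1,f_2$ serves on all of $\Omega$. Truncate $f_1$ and $f_2$ at the levels $\pm j$, as is customary for Kantorovich potentials. The difference of the truncated functions is orthogonal to $\eta$, is dominated by $|f|$, and converges to $f$. So $f\perp\eta$.

It follows that $\eta$ is a limit of functions $g_j/m$. By (\ref{Tg}) and $[H.3]$, $s_{g_j}\to s$.

\step{Step 3: the likelihood ratio.} For $s\in L^2_0$, take a path through $C$ that is differentiable in quadratic mean with score $s$. Let $L_n(s)$ be the likelihood ratio of the full sample at the parameter value $n^{-1/2}$. Then
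\begin{equation}\label{full}
\log L_n(s)=\mathbb G_ns-\|s\|^2/2+o_P(1),
\end{equation}
the $L_n(s)$ are uniformly integrable, and the singular parts have vanishing mass (van der Vaart, 1998, Chapters 6 and 7). Subadditivity of the squared Hellinger distance gives $\limsup_n\E|L_n(s)-L_n(s')|\le\|s-s'\|$. So the property
\begin{equation}\label{null}
\E[L_n(s)\mid\W]\to1\quad\text{in }L^1
\end{equation}
does not depend on the path, and the scores having it form a closed set.

The law of $(U-\eps\zeta_1(U),V-\eps\zeta_2(V))$ under $C_\eps$ has score $s_g+\nu$, and it gives $\W$ the law $\mathcal L_n(C_\eps)$. By (\ref{inv}), which was proved for every $g$, the score $s_g+\nu$ satisfies (\ref{null}). By Step 2, so does every $s\perp\mathcal K$.

By (\ref{lin}), if $q=q_n\to\infty$ slowly enough, then
\[
\Delta_n:=A_q^\top\Sigma_q^{-1}\sqrt n(\widehat M_k-M_k)_{k\le q}=\mathbb G_n\Pi\dot\ell+o_P(1).
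\]
Put $s:=\xi^\top\dot\ell$ and $\Lambda_n:=\exp(\xi^\top\Delta_n-\xi^\top J\xi/2)$. By (\ref{full}), $L_n(s)-\Lambda_nL_n(s-\Pi s)=o_P(1)$. On the event $\{\Lambda_n\le a\}$, which is determined by $\W$, this convergence holds in $L^1$. Condition on $\W$, apply (\ref{null}) to $s-\Pi s$, and let $a\to\infty$. This yields $\E[L_n(s)\mid\W]=\Lambda_n+o_P(1)$, which is (\ref{lan}).

If $J\xi=0$, the likelihood ratio tends to one, so the total variation distance tends to zero. The last two assertions are the minimax and convolution theorems for locally asymptotically normal experiments (van der Vaart and Wellner, 1996, Theorems 3.11.5 and 3.11.2).\hfill$\square$

\subsection{Proof of Theorem \ref{TH3}}

\noindent Write $\mathcal Ts=(s-S_v/C_v)-R$, with $R:=h_vS/c$. The identity $\int_0^1(f-Hf)^2=\int_0^1f^2-(\int_0^1f)^2$, applied given $V$, shows that $\|s-S_v/C_v\|=\|s\|$ (Efron and Johnstone, 1990). For $[H.3]$ it therefore suffices to prove first that $\|R\|\le\Gamma\|s\|$, which makes (\ref{parts}) available, and then that $\|R\|\le\Gamma\|\eta\|$, where $\eta=\mathcal Ts$.

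\step{Archimedean copulas.} Assumption $[H.1]$ is clear. Put $x=\varphi(u)$, $y=\varphi(v)$, $z=x+y$, $t=\psi(z)$, $f=-\psi'$ and $p=\psi''$. The pair $(X,Y)=(\varphi(U),\varphi(V))$ has density $p(x+y)$, and
\[
C_u=\frac{f(z)}{f(x)},\quad C_v=\frac{f(z)}{f(y)},\quad h=\frac{\chi(z)}{f(x)},\quad R=-\frac{\chi'(z)}{\chi(z)}\frac S{f(z)},\quad zf(z)=K(t)-t .
\]
Given $Y=y$, the variable $X$ has hazard rate $\chi(\cdot+y)$. Its score with respect to $y$ is $w(X)-\int_0^Xw(x)\chi(x+y)dx$, where $w:=(\chi'/\chi)(\cdot+y)$. This compensated integral has second moment $\E[w(X)^2\mid Y=y]\le\Gamma/y^2$. The integral in $[H.2]$ is thus at most $\Gamma/(yf(y))^2=\Gamma/(K(v)-v)^2$, and $[H.2]$ follows from $[H.3']$.

By $[H.3']$, $K(1-K)\le t(1-t)+(K-t)\le\Gamma(K-t)$. Together with $[H.2']$ this gives
\[
|R|\le\Gamma\Big(\frac{|S|}{K(t)}+\frac{|S|}{1-K(t)}\Big).
\]
Since $s\in\mathcal S$, $S(u,v)$ is also the integral of $s\,dC$ over $(u,1)\times(v,1)$. So $|S|$ is bounded both by $\E[|s|\mathbf 1\{T\le t\}]$ and by $\E[|s|\mathbf 1\{T\ge t\}]$. Hardy's inequality in the uniform variable $K(T)$ gives $\|R\|\le\Gamma\|s\|$.

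Now let $\bar\eta:=C_u^{-1}\int_0^v\eta c\,dv'$. Hardy's inequality given $U$ shows that $\|\bar\eta\|\le2\|\eta\|$. The first identity in (\ref{parts}) reads $\partial_x(S/f(z))=-\bar\eta$, and $S=0$ at $x=0$. Hence $|R|\le\Gamma x^{-1}\int_0^x|\bar\eta|\,dx'$. For fixed $y$ the weight $p(x+y)$ is nonincreasing in $x$, so $\|R\|\le\Gamma\|\eta\|$.

\step{Densities that are smooth and positive on $[0,1]^2$.} Assumptions $[H.1]$ and $[H.2]$ are clear. The function $h_v/h=c_v/c-C_{vv}/C_v$ is bounded and $C_v\ge u/\Gamma$. Thus
\[
|R|\le\Gamma|S|/C_v\le\Gamma u^{-1}\E[|s|\mathbf 1\{U\le u\}],
\]
and $\|R\|\le\Gamma\|s\|$. By (\ref{parts}), $|S|/C_v\le\Gamma\int_u^1\E[|\eta|\mid U=u']\,du'/u'$. The adjoint Hardy inequality gives $\|R\|\le\Gamma\|\eta\|$.\hfill$\square$

\subsection{Proof of Theorem \ref{TH4}}

\noindent We keep the notation of the Archimedean case. We have $c=\chi(z)f(z)/(f(x)f(y))$, with $f(z)=(b/\alpha)z^{b-1}(1+z^b)^{-1-1/\alpha}$ and $\chi$ as in (\ref{bb1}). Locally uniformly in $\alpha>0$, $\beta>1$, the score is therefore bounded by $\Gamma|\log\{u(1-u)v(1-v)\}|$. This envelope has bounded moments of each order under all copulas. So the Fisher information is continuous, and the model is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). From (\ref{bb1}) we get
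\[
\frac{k}{1-(k+1)M_k}=\beta(k+1+\alpha).
\]
Hence $A_2$ is nonsingular, and $J\ge J_2$ is positive definite.

Fix $\xi\ne0$ and let $s^*$ be the projection of $\xi^\top\dot\ell$ on $\mathcal N^\perp$. Since $\mathcal K\perp\mathcal N$, we have $\xi^\top I^*\xi=\|s^*\|^2$ and $\xi^\top J\xi=\|\Pi s^*\|^2>0$. It suffices to show that $s^*\in\mathcal K$ would imply $s^*=0$.

Use the coordinates $x,y$ of the true generator. Under $\theta$, the pair $(X,Y)$ is obtained from a pair with density $\psi_\theta''(x+y)$ by applying the same increasing map to both coordinates. By symmetry, the projection of the score on $\mathcal N$ has $\zeta_1=\zeta_2$. Therefore
\[
s^*=G(z)+a'(x)+a'(y)+\{a(x)+a(y)\}\lambda(z),\qquad\lambda:=p'/p,
\]
with $G$ smooth and $a'$ locally square integrable. By (\ref{lin}), $\partial_x\partial_y\kappa_k$ is a function of $z$. So $\partial_x\partial_y(\partial_x-\partial_y)$ annihilates $\mathcal K$ in the sense of distributions. If $s^*\in\mathcal K$, it follows that for some function $A$
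\begin{equation}\label{fe}
\{a'(x)-a'(y)\}\lambda(x+y)=A(x)-A(y)\quad\text{almost everywhere.}
\end{equation}
The function $\lambda$ is analytic on $(0,\infty)$. Since $0<b<1$ and
\begin{equation}\label{ser}
p(z)=z^{b-2}\sum_{k\ge1}\binom{-1/\alpha}{k}kb(kb-1)z^{(k-1)b},\qquad0<z<1,
\end{equation}
we have $z\lambda(z)\to b-2$ as $z\to0$. In particular $\lambda$ is not periodic.

Subtract the equations (\ref{fe}) for two values $y_1\neq y_2$ at which it holds for almost all $x$. The coefficient of $a'(x)$ is $\lambda(x+y_1)-\lambda(x+y_2)\not\equiv0$. So $a'$, and then $A$, agree almost everywhere with functions that are meromorphic near $[0,\infty)$. Letting $y\to x$ in (\ref{fe}) gives $A'(x)=a''(x)\lambda(2x)$.

If $a''\not\equiv0$, then $\lambda$ is meromorphic at $0$, so $z^{2-b}p(z)$ is analytic at $0$. This contradicts (\ref{ser}), because the coefficients there are nonzero for large $k$ and $(k-1)b$ cannot be an integer for two consecutive $k$.

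Hence $a$ is affine, and $s^*=G_1(z)$ for a smooth function $G_1$. For $\phi\in C_c^\infty(0,\infty)$, the function $\partial_x\{\phi'(x)p(z)\}/p(z)$ belongs to $\mathcal N$. Integrating first over $0<x<z$, we get
\[
0=\int_0^\infty G_1\,(\phi p)'\,dz=-\int_0^\infty G_1'\,p\,\phi\,dz .
\]
So $s^*$ is constant. Being centered, it is zero.\hfill$\square$

\subsection{Proof of Theorem \ref{TH5}}

\noindent Put $x=-\log u$, $y=-\log v$ and $z_k:=k/(k+1)$. The functions
\[
E_l:=\sum_{i=1}^{l-1}\mathrm L_i(x)\mathrm L_{l-i}(y),\qquad l\ge2,
\]
are orthogonal, with $\|E_l\|^2=l-1$. The generating function of the Laguerre polynomials gives $(k+1)u^k=\sum_{i\ge0}z_k^i\mathrm L_i(x)$. Hence, by (\ref{lin}),
\[
\kappa_k=\frac{k+1}k\Big(u^k-\frac1{k+1}\Big)\Big(v^k-\frac1{k+1}\Big)=\frac1{k(k+1)}\sum_{l\ge2}z_k^lE_l .
\]
So $\mathcal K$ lies in the closed span of the $E_l$.

Conversely, let $s\perp\mathcal K$. The analytic function $G(z):=\sum_l\langle s,E_l\rangle z^l$ vanishes at every $z_k$, and $|G(z)|\le\|s\|/(1-|z|^2)$ by the Cauchy--Schwarz inequality. On the disc $|z-1/2|<1/2$ we have $|1-z|^2\le1-|z|^2$, so $(1-z)^2G(z)$ is bounded there. Since $\sum_k(1-z_k)=\infty$, its zeros violate the Blaschke condition, and $G\equiv0$.

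Thus the $E_l$ form an orthogonal basis of $\mathcal K$, which gives the formula for $J$. The statement on power follows from (\ref{lan}) and the Neyman--Pearson lemma.\hfill$\square$

\end{document}
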